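# How much diffusion time does a pre-trained mean save? Sharp non-asymptotic bounds for CARD

Claude

*Autonomous unpublished manuscript*

## Abstract

The classification and regression diffusion model (CARD) starts its reverse process from a Gaussian centred at a pre-trained prediction $f$. We determine what this prediction is worth when the score is exact. Let the target have mean $m$, covariance $\Sigma$ and higher cumulants $\kappa_k$. For log-smooth targets with a log-Sobolev inequality, the 2-Wasserstein error at horizon $T$ is of order
$$e^{-T}|f-m|+e^{-2T}\|I-\Sigma\|+e^{-3T}\|\kappa_3\|+\cdots,$$
up to an explicit remainder. The norms are Hilbert–Schmidt, and the constants in the upper and lower bounds do not depend on the dimension $d$. The same expression, capped at one, gives the total variation error, also for log-smooth log-concave targets with bounded covariance. This error drops from one to zero within a bounded window of horizons. For typical targets the window lies at $\frac12\log d$ without pre-training, at $\frac14\log d$ with a pre-trained mean, and at $\frac16\log d$ if the covariance is pre-trained too. At the last two horizons the starting law can be almost singular to the true terminal law.

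## 1 Introduction

CARD (Han et al., 2022) is trained in two stages. A network $f_\phi(x)$ is fitted to the conditional mean. A diffusion is then trained between the conditional law $q$ and the endpoint $p_T=\mathcal N(f_\phi(x),I)$.

Li (2025), following Kwon et al. (2022), bounds the error of the generated law $\hat p$. With unit noise rate the bound is
$$W_2(\hat p,q)\le\int_0^T M(t)\sqrt{H(t)}\,dt+M(T)\,W_2(q_T,p_T).\tag{1}$$
Here $q_t$ is the forward marginal and $H(t)$ is the mean squared score error under $q_t$. The factor $M(t)$ is the exponential of the integrated one-sided Lipschitz constant of the reverse drift.

Li assumes that $f_\phi$ is accurate and examines the last term of (1) numerically. How the error depends on the quality of $f_\phi$ is left open. For a fixed condition, changing $f_\phi$ only translates the forward marginals, so with an exact score its whole effect comes through the endpoint. We therefore ask: **how much diffusion time does the pre-trained mean save, and how accurate must it be?**

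### 1.1 Main contributions

**Upper bound at every order.** Theorem 1 shows that a mismatch in the $k$-th cumulant costs $e^{-kT}$ times its norm, uniformly in the dimension. Under a log-Sobolev inequality it also identifies the leading polynomial in the log-density ratio of the generated and original laws.

**Lower bound for each target.** Theorem 2 reverses this bound for each log-smooth target in the class, whenever the cumulant terms dominate the remainder.

**The value of pre-training.** Unless the covariance is already close to the identity, CARD has a cutoff at
$$T_*=\max\{\log|f-m|,\ \tfrac14\log d\}.$$
Compared with an error of order one per coordinate, pre-training halves the horizon. An error $|f-m|$ of order $d^{1/4}$ already gives the full saving.

### 1.2 Related Work

**Initialization error.** Standard analyses bound the terminal KL divergence by $O(de^{-T})$ and use data processing (Benton et al., 2024). This gives the horizon $\log d$. Under a log-Sobolev inequality the reverse kernel contracts KL by a further factor $O(e^{-T})$ (Y. Chen et al., 2022), which gives $\frac12\log d$.

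Matching moments reduces the terminal distance itself. Chen and Niles-Weed (2022) give the asymptotics in fixed dimension; see also Brosse and Dalalyan (2026, Proposition 44). However, with a correct mean, even the exact terminal distance times the exact contraction factor yields only $e^{-3T/2}\sqrt d$ (Section 5).

The closest results are explicit computations for Gaussian targets, where the rate $e^{-2T}\sqrt d$ appears (Pierret and Galerne, 2025; Hurault et al., 2026, Proposition 6; Perbost et al., 2026, Lemma C.4). We know of no earlier dimension-free bound of this order for non-Gaussian targets, and of no matching lower bound. Moment-matched starts are studied empirically by Wang and Vastola (2024) and Scholz and Turner (2025).

**Techniques.** Lemma 1 is the elementary direction of the relation between Poincaré constants and Appell polynomials. Its converse, due to Song and Zhang, underlies the recent proofs of the KLS conjecture (Bizeul et al., 2026; Balasubramanian and Kasiviswanathan, 2026). Iterating a functional inequality over derivatives is familiar from Adamczak and Wolff (2015). Deducing cutoff from the mean and variance of a log-density follows Salez (2024).

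### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Hilbert–Schmidt norm of a tensor, and $\|\cdot\|_r$ for its $L^r$ norm. For a random tensor, $\operatorname{sd}(X)=\|X-EX\|_2$. The $k$-th cumulant tensor of $\mu$ is $\kappa_k(\mu)$, and $\kappa(X_1,\dots,X_k)$ is the tensor of joint cumulants. Throughout, $Z$ is an independent standard Gaussian vector.

The Poincaré constant $C_P(\mu)$ is the least $a$ such that $\operatorname{Var}_\mu\varphi\le a\int|\nabla\varphi|^2d\mu$ for smooth $\varphi$. A log-Sobolev inequality with constant $a$ means $\operatorname{Ent}_\mu\varphi^2\le2a\int|\nabla\varphi|^2d\mu$. The symbol $\asymp$ denotes bounds in both directions with constants independent of $d$, $T$ and $f$.

### 1.4 Organization

Section 2 recalls the model and the results we use. Sections 3 and 4 state the upper and lower bounds. Section 5 gives examples and discusses learned scores. The proofs are in Appendices A and B.

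## 2 Background

**CARD.** Fix the condition and write $f=f_\phi(x)$. Let $q$ be the conditional law on $\mathbb R^d$, with mean $m$ and covariance $\Sigma$. If the score is conditioned on $x$, then $f-m$ is the prediction error. In Li's formulation, $q$ is the law of $Y$ given $f_\phi(X)=f$, and $f-m$ is the calibration error. Our results apply to both.

We measure time by $\int_0^t\beta_s\,ds$, so the noise rate is one. The forward and reverse equations are
$$dy=-\tfrac12(y-f)\,dt+dw,\qquad dy=-\big[\tfrac12(y-f)+\nabla\log q_t(y)\big]dt+d\bar w .$$
We also allow a pre-trained covariance $V$ and use the endpoint
$$p_T=\mathcal N\big(f,\,(1-e^{-T})I+e^{-T}V\big).$$
This is the forward image of $\nu=\mathcal N(f,V)$, and CARD is the case $V=I$. Let $p_t$ be the marginals of the reverse process started from $p_T$, and put $p=p_0$.

**Known results.** We use four facts.

- **(F1)** If $\mu$ has log-Sobolev constant $a$, then $C_P(\mu)\le a$ and
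$$W_2^2(\eta,\mu)\le2a\,\mathrm{KL}(\eta\|\mu)\le a^2\int\Big|\nabla\log\frac{d\eta}{d\mu}\Big|^2d\eta .$$
This applies to any density $e^{-U}$ with $U-|\cdot|^2/(2a)$ convex (Bakry et al., 2014; Gozlan, 2009).
- **(F2)** $W_2^2(\eta,\mu)\le2C_P(\mu)\,\chi^2(\eta\|\mu)$ (Liu, 2020).
- **(F3)** If $F_j(Y)$ is the $j$-th cumulant of $X$ given $Y$, then
$$\kappa_k(X)=\sum_{\mathcal P}\kappa\big(F_{|B|}(Y):B\in\mathcal P\big).$$
The sum is over partitions of the $k$ indices, and each factor carries the indices of its block (Brillinger, 1969).
- **(F4)** Every log-concave $\mu$ has $C_P(\mu)\le C\|\operatorname{Cov}\mu\|_{\rm op}$ with $C$ universal (Bizeul et al., 2026, Theorem 1.1). We use this only to interpret Assumption 1(b).

## 3 Upper Bound of Original and Generated Distributions

### 3.1 Posterior form

Let $\lambda=1/(e^T-1)$ be the terminal signal-to-noise ratio, and put $\theta=\lambda\big(f+e^{T/2}(y_T-f)\big)$. Under the forward process, $\theta=\lambda Y+\sqrt\lambda Z$ with $Y\sim q$. The reverse transition from $T$ to $0$ is the conditional law of $y_0$ given $y_T$ (Haussmann and Pardoux, 1986). Therefore
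$$p=\int q(\cdot\,|\,\theta)\,\Gamma(d\theta),\qquad q(dy\,|\,\theta)=e^{\theta\cdot y-\lambda|y|^2/2-\Lambda(\theta)}q(dy),\qquad \Gamma=\mathcal N(\lambda f,\lambda I+\lambda^2V),\tag{2}$$
where the normalizer $\Lambda$ is convex.

### 3.2 Convergence bound

**Assumption 1 (Isoperimetry).** For some $A\ge1$ we have $0\preceq V\preceq AI$, and one of the following holds:

- (a) $q$ has log-Sobolev constant $A$;
- (b) $q$ has a log-concave density and $C_P(q)\le A$.

By (F4), case (b) covers every log-concave density whose covariance has bounded operator norm.

Define the mismatches $\Delta_k=\kappa_k(\nu)-\kappa_k(q)$, so that
$$\Delta_1=f-m,\qquad\Delta_2=V-\Sigma,\qquad\Delta_k=-\kappa_k(q)\quad(k\ge3).$$
Fix an integer $K\ge1$ and set
$$D=\sum_{k=1}^K\lambda^k\|\Delta_k\|,\qquad R=\lambda^{K+1}\sqrt d,\qquad P(y)=\sum_{k=1}^K\frac{\lambda^k}{k!}\langle\Delta_k,Q_k(y)\rangle .$$
Here $Q_k(y)=\nabla_z^k\big|_{z=0}\big(e^{z\cdot y}/Ee^{z\cdot Y}\big)$ is the $k$-th Appell tensor of $q$. For instance, $Q_1=y-m$ and $Q_2=(y-m)^{\otimes2}-\Sigma$.

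**Theorem 1.** *Under Assumption 1 there are $C,T_0$, depending only on $A$ and $K$, such that for all $T\ge T_0$,*
$$\mathrm{TV}(p,q)\le C(D+R).$$
*In case (a) we also have*
$$W_2(p,q)+\sqrt{\mathrm{KL}(p\|q)}\le C(D+R),\qquad \operatorname{sd}_q\Big(\log\frac{dp}{dq}-P\Big)\le C(\lambda D+R).$$

Already $K=1$ gives the bound $C(e^{-T}|f-m|+e^{-2T}\sqrt d)$, with no Lipschitz assumption on the score.

**Discrete labels.** The total variation bound also holds if only $q'=q*\mathcal N(0,I)$ satisfies Assumption 1. Apply the theorem to $(q',\,V+I,\,\lambda/(1-\lambda))$, which has the same mismatches, and call the output $p'$. The conditional law of $Y$ given $Y+Z$ maps $p'$ to $p$ and $q'$ to $q$, so data processing applies. By H.-B. Chen et al. (2021) and tensorization, this covers any number of independent one-hot labels.

## 4 Lower Bound and Critical Horizon

### 4.1 New Technical Assumptions

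A lower bound needs some regularity. The uniform law on the sphere of radius $\sqrt{d/2}$ satisfies Assumption 1(a) for $d\ge2$. With $f=0$ and $V=I$ it has $\Delta_2=I/2$, yet $p=q$ by rotation invariance.

**Assumption 2 (Log-smoothness).** The law $q$ has a density $e^{-U}$ with $U\in C^2(\mathbb R^d)$ and $\nabla^2U\preceq LI$.

This is one half of the usual assumption that the data score is Lipschitz.

### 4.2 Matching guarantee

**Theorem 2.** *Under Assumptions 1 and 2 there are $c,C,T_0>0$, depending only on $A,K,L$, such that whenever $T\ge T_0$ and $D\ge R$,*
$$W_2(p,q)\ge cD,\qquad \mathrm{TV}(p,q)\ge c\min(1,D),\qquad \mathrm{TV}(p,q)\ge1-\frac CD .$$

**Corollary 1 (CARD).** *Suppose also that $V=I$ and $\|I-\Sigma\|\ge b\sqrt d$ for some $b>0$. Put*
$$\mathcal E=e^{-T}|f-m|+e^{-2T}\sqrt d .$$
*For $T\ge T_0(A,L,b)$ we have $\mathrm{TV}(p,q)\asymp\min(1,\mathcal E)$ and $1-\mathrm{TV}(p,q)\le C/\mathcal E$. In case (a),*
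$$W_2(p,q)\asymp\sqrt{\mathrm{KL}(p\|q)}\asymp\mathcal E .$$

*Proof.* Take $K=2$. Then $D\asymp\mathcal E$, and $D\ge R$ once $\lambda\le b$. The lower bound on KL follows from (F1). ∎

**Corollary 2 (Cutoff).** *Under Assumptions 1 and 2, let*
$$T_*=\max_{k\le K}\frac{\log\|\Delta_k\|}{k},\qquad T_1=\max\Big\{T_0,\ 1+\frac{\log d}{2K+2}\Big\},$$
*and suppose $T_*\ge T_1$. Then*
$$\mathrm{TV}(p,q)\le Ce^{-(T-T_*)}\ \text{ for }T\ge T_*,\qquad \mathrm{TV}(p,q)\ge1-Ce^{-(T_*-T)}\ \text{ for }T_1\le T\le T_* .$$

*Proof.* For $T\ge T_1$ we have $e^{-T}\le\lambda\le e^{1-T}$, so $R\le e^{-(T-T_1)}$. If $T\ge T_*$, then $D+R\le Ce^{-(T-T_*)}$. If $T\le T_*$, then $D\ge e^{T_*-T}\ge R$. Now apply the two theorems. ∎

Taking $K=3$ gives three regimes.

| Pre-trained | Mismatches | $T_*$, up to $O(1)$ |
|---|---|---|
| Nothing | $\Vert\Delta_1\Vert\asymp\sqrt d$ | $\frac12\log d$ |
| Mean | $\Vert\Delta_1\Vert=O(d^{1/4})$, $\Vert\Delta_2\Vert\asymp\sqrt d$ | $\frac14\log d$ |
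| Mean and covariance | $\Vert\Delta_1\Vert=O(d^{1/6})$, $\Vert\Delta_2\Vert=O(d^{1/3})$, $\Vert\Delta_3\Vert\asymp\sqrt d$ | $\frac16\log d$ |

Since $\Delta_3$ does not depend on $(f,V)$, no endpoint in our family improves on the last row.

### 4.3 Overview of Proof Idea

Near $T_*$ the laws $p_T$ and $q_T$ can be almost singular, so we do not expand their density ratio. We work with $g=\log(dp/dq)$.

Up to a quadratic term, the derivatives of $g$ are the cumulants of the starting point $\theta$ given the output $y$. This conditional law is strongly log-concave for every $q$. It follows that high derivatives of $g$ are uniformly small.

Averaging the conditional law over $y\sim p$ returns the Gaussian $\Gamma$. Averaging it over $y\sim q$ gives a law within distance $2\lambda W_2(p,q)$ of $\Gamma$. Comparing the cumulants of these two averages gives
$$E_q\nabla^kg\approx\lambda^k\Delta_k .$$
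Every error term is a small multiple of a quantity we are trying to bound, and can be absorbed. The Poincaré inequality then gives the upper bound, and Bochner's identity gives the lower bound.

## 5 Examples

**The terminal term of (1).** Take $q=\mathcal N(0,I/2)$, $f=0$ and $V=I$. Then $q_t=\mathcal N(0,v_tI)$ with $v_t=1-e^{-t}/2$, and the exact contraction factor is
$$M(t)=\exp\int_0^t\Big(\frac12-\frac1{v_s}\Big)ds=\frac{e^{t/2}}{2e^t-1}.$$
The last term of (1) is of order $e^{-3T/2}\sqrt d$, while the true error is of order $e^{-2T}\sqrt d$. At $T=0.3\log d$ the first diverges and the second vanishes.

At this horizon $\mathrm{TV}(p_T,q_T)\to1$, because $e^{-T}\sqrt d\to\infty$. The probability flow ODE is a bijection, so its total variation error also tends to one.

**The cutoff profile.** Let $q=\rho^{\otimes d}$, where $\rho$ satisfies a log-Sobolev inequality and has variance $v\ne1$. Take $f=m$, $V=I$, $K=2$ and $T=\frac14\log d+s$. By the central limit theorem, $P(Y)$ converges in law to $\mathcal N(0,\varsigma^2)$, where
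$$\varsigma=\tfrac12e^{-2s}|1-v|\operatorname{sd}\big((Y_1-m_1)^2\big).$$
By Theorem 1, $g-E_qg$ has the same limit and $\mathrm{KL}(p\|q)$ stays bounded. Hence $e^g$ is uniformly integrable, and $E_qe^g=1$ forces $E_qg\to-\varsigma^2/2$. With $\Phi$ the normal distribution function,
$$\mathrm{TV}(p,q)\to2\Phi(\varsigma/2)-1 .$$

**Learned scores.** Let $\tilde H(t)$ be the mean squared score error under $p_t$. Run the learned and exact samplers from the same point with the same noise. Grönwall's inequality gives
$$|W_2(\hat p,q)-W_2(p,q)|\le\int_0^TM(t)\sqrt{\tilde H(t)}\,dt .$$
So our Wasserstein bounds transfer to networks that are accurate along the exact sampler's path.

One cannot replace $\tilde H$ by $H$. In the Gaussian example write $y=(y_1,y')$, let $a=c_0e^{-T}\sqrt d$ with $c_0$ a small constant, and take the Lipschitz score
$$s(y,t)=-\frac y{v_t}+\mathbf 1_{\{t\ge T-1\}}\Big(|y'|-\sqrt{(d-1)v_t}-a\Big)_+e_1 .$$
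Gaussian concentration gives $H(t)\le2e^{-a^2/2}$. Under the sampler, the coordinates of $y'$ are independent centred Gaussians. On $[T-1,T]$ their variance is
$$v_t+\tfrac12e^{-T}M(T)^2/M(t)^2\ge v_t+ce^{-T}.$$
The added drift therefore has mean at least $a-1$ there, and the output mean moves by at least $ce^{-T/2}(a-1)$. At $T=0.3\log d$ the training error is smaller than any power of $d$, but $W_2(\hat p,q)\to\infty$.

## Conclusions

For the exact-score sampler, the cumulant mismatches determine both the size of the error and the critical horizon. A pre-trained mean typically halves that horizon, and it need not be accurate in Euclidean norm to do so.

Our results concern continuous time and do not count discretization steps. We have proved the Wasserstein upper bound only under a log-Sobolev inequality. We do not know whether a Poincaré inequality alone suffices for the total variation bound at every order.

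## Appendix A. Proof of Theorem 1

The substitution $(y,\theta,\lambda)\mapsto(y/\sqrt A,\sqrt A\,\theta,A\lambda)$ preserves (2). We may therefore assume $A=1$, so that $C_P(q)\le1$ and $V\preceq I$. Constants depend only on $K$, and $\lambda\le\frac12$ is taken small enough. We write $Y\sim q$ and $W=W_2(p,q)$.

### A.1 Three lemmas

**Lemma 1.** *Let $C_P(X)\le a$, let $Q_j$ be the Appell tensors of $X$, and let $\Xi$ be a square-integrable random tensor on the same probability space. For $j\ge1$ copies of $X$,*
$$\kappa(\Xi,X,\dots,X)=E[\Xi\otimes Q_j(X)],\qquad\|\kappa(\Xi,X,\dots,X)\|\le j!\,a^{j/2}\operatorname{sd}(\Xi).\tag{3}$$
*If $\Psi_1,\dots,\Psi_j$ are smooth tensor-valued maps and $\Psi_i$ is $\ell_i$-Lipschitz, then*
$$\|\kappa(\Xi,\Psi_1(Y),\dots,\Psi_j(Y))\|\le j!\,j^{j/2}\,\ell_1\cdots\ell_j\operatorname{sd}(\Xi).\tag{4}$$

*Proof.* The Poincaré inequality gives exponential moments near the origin. Both sides of the identity in (3) equal $\nabla_z^j|_{z=0}\big(E[\Xi e^{z\cdot X}]/Ee^{z\cdot X}\big)$.

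The generating function shows that $EQ_j(X)=0$. For a symmetric tensor $B$ it also gives
$$\partial_i\langle B,Q_j\rangle=j\langle B(e_i,\cdot),Q_{j-1}\rangle .$$
Induction with the Poincaré inequality yields $\|\langle B,Q_j(X)\rangle\|_2\le j!\,a^{j/2}\|B\|$. For scalar $\Xi$, the bound in (3) follows by duality and Cauchy–Schwarz. For tensor-valued $\Xi$, sum the squares over its coordinates.

For (4), take $X=(\Psi_i(Y)/\ell_i)_{i\le j}$, which has $C_P(X)\le j$. The tensor in (4), divided by $\ell_1\cdots\ell_j$, is a block of the tensor in (3). ∎

Taking $\Xi=X=Y$ gives $\|\kappa_k(q)\|\le(k-1)!\sqrt d$ for $k\ge2$. Since also $\|V\|\le\sqrt d$,
$$\lambda^k\|\Delta_k\|\le C_kR\qquad(k>K).\tag{5}$$

**Lemma 2.** *Let $\gamma=\mathcal N(0,I)$ and $C_P(\mu)\le4$. Then $\|\kappa_k(\mu)-\kappa_k(\gamma)\|\le C_kW_2(\mu,\gamma)$ for every $k\ge1$.*

*Proof.* Let $\mu_t$ be the law of $e^{-t}X_0+\sqrt{1-e^{-2t}}\,Z$ with $X_0\sim\mu$. Then $C_P(\mu_t)\le4$. Joint convexity of KL, applied to an optimal coupling, gives
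$$\mathrm{KL}(\mu_1\|\gamma)\le\frac{W_2^2(\mu,\gamma)}{2(e^2-1)}.$$
The Fisher information of $\mu_t$ relative to $\gamma$ equals $-\frac d{dt}\mathrm{KL}(\mu_t\|\gamma)$ and is non-increasing. So for $X\sim\mu_2$ and $\zeta=\nabla\log\frac{d\mu_2}{d\gamma}(X)$,
$$E|\zeta|^2\le\mathrm{KL}(\mu_1\|\gamma)\le W_2^2(\mu,\gamma).$$
Let $Q_j$ be the Appell tensors of $X$, with $Q_0=1$. Integration by parts gives
$$\kappa_k(\mu_2)=E[X\otimes Q_{k-1}(X)]=E[\zeta\otimes Q_{k-1}(X)]+E\nabla Q_{k-1}(X).$$
The last term is $I$ for $k=2$ and zero otherwise, so it equals $\kappa_k(\gamma)$. The preceding term has norm at most $C_k\|\zeta\|_2$, by (3) for $k\ge2$ and directly for $k=1$. Finally,
$$\kappa_k(\mu_2)-\kappa_k(\gamma)=e^{-2k}\big(\kappa_k(\mu)-\kappa_k(\gamma)\big).\qquad∎$$

**Lemma 3.** *Let $\mu_z(du)\propto e^{z\cdot u}\mu_0(du)$ satisfy $C_P(\mu_z)\le a$ for all $z$, and let $C_P(\eta)\le b$. Then $C_P\big(\int\mu_z\,\eta(dz)\big)\le a(1+ab)$.*

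*Proof.* We have $\nabla_z\int\varphi\,d\mu_z=\operatorname{Cov}_{\mu_z}(\varphi,u)$. Its squared norm is at most $a\operatorname{Var}_{\mu_z}\varphi\le a^2\int|\nabla\varphi|^2d\mu_z$. Now apply the law of total variance. ∎

### A.2 The starting point given the output

By (2), $p=e^gq$, where
$$g(y)=-\frac\lambda2|y|^2+\log\int e^{\theta\cdot y-\Lambda(\theta)}\,\Gamma(d\theta).$$
The convex function $\Lambda$ has an affine lower bound, so $g$ is finite and smooth on all of $\mathbb R^d$. Under the sampler, the law of $\theta$ given the output $y$ is
$$\pi_y(d\theta)\propto e^{\theta\cdot y-\Lambda(\theta)}\Gamma(d\theta),\qquad\text{and}\qquad\int\pi_y\,p(dy)=\Gamma .$$
The covariance $S$ of $\Gamma$ satisfies $\lambda I\preceq S\preceq2\lambda I$. Since $\Lambda$ is convex, (F1) gives
$$C_P(\pi_y)\le2\lambda,\qquad W_2(\pi_y,\pi_{y'})\le2\lambda|y-y'| .\tag{6}$$

Put $G_k=\nabla^kg$ and $F_k(y)=\kappa_k(\pi_y)$. Then
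$$F_1=\lambda y+G_1,\qquad F_2=\lambda I+G_2,\qquad F_k=G_k\quad(k\ge3).$$
The derivative of $F_k$ in a direction $u$ is $\kappa(u\cdot\theta,\theta,\dots,\theta)$ under $\pi_y$, with $k$ copies of $\theta$. By (3) and (6),
$$\operatorname{Lip}(F_k)\le k!\,(2\lambda)^{(k+1)/2}.\tag{7}$$
Also $0\preceq F_2\preceq2\lambda I$, so
$$\|\nabla^2g\|_{\rm op}\le\lambda .\tag{8}$$
Let $n=2K+2$. Applying (7) with $k=n-1$ in each of the $d$ coordinate directions gives
$$\sup_y\|G_n(y)\|\le C\lambda^{n/2}\sqrt d=CR .\tag{9}$$

### A.3 Mean derivatives of the log-density

From now on, expectations and $L^r$ norms are taken under $q$. Put $N_k=\|G_k\|_2$ and $N=\max_{1\le k\le n}N_k$. These are finite, because each $G_k$ is Lipschitz.

**Lemma 4.** *For $1\le k\le n$,*
$$\|EG_k-\lambda^k\Delta_k\|\le C\lambda(W+N).\tag{10}$$
*Moreover,*
$$N\le C(D+R+\lambda W).\tag{11}$$

*Proof.* Let $\tilde\Gamma=\int\pi_y\,q(dy)$. By (6) and Lemma 3,
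$$W_2(\tilde\Gamma,\Gamma)\le2\lambda W,\qquad C_P(\tilde\Gamma)\le4\lambda .$$
Apply Lemma 2 after the change of variables $\theta\mapsto S^{-1/2}(\theta-\lambda f)$. This gives
$$\|\kappa_k(\tilde\Gamma)-\kappa_k(\Gamma)\|\le C\lambda^{(k-1)/2}W_2(\tilde\Gamma,\Gamma)\le C\lambda W .\tag{12}$$
For $k=1$ the difference on the left is exactly $EG_1-\lambda\Delta_1$.

For $k\ge2$, expand $\kappa_k(\tilde\Gamma)$ by (F3). There are three kinds of partition.

1. The partition with one block contributes $EG_k+\lambda I\,\mathbf 1_{\{k=2\}}$.
2. The partition into singletons contributes $\kappa_k(\lambda Y+G_1(Y))$. By multilinearity this is $\lambda^k\kappa_k(q)$ plus terms with at least one argument $G_1$. Their other $k-1$ arguments are $\lambda$-Lipschitz by (8). By (4), these terms have norm at most $C\lambda N$.
3. Every other partition has a block of size $j\ge2$ and at least one further block. Use (4) with $\Xi=F_j(Y)$, for which $\operatorname{sd}(\Xi)=\operatorname{sd}(G_j)\le N$. The other arguments are $C\lambda$-Lipschitz by (7). The contribution again has norm at most $C\lambda N$.

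Since $\kappa_k(\Gamma)=\lambda^k\kappa_k(\nu)+\lambda I\,\mathbf 1_{\{k=2\}}$, comparison with (12) proves (10).

The Poincaré inequality, applied to each coordinate, gives $N_k\le\|EG_k\|+N_{k+1}$. Iterate up to $n$ and use (5), (9) and (10):
$$N\le C(D+R)+C\lambda(W+N).$$
For small $\lambda$ the term $C\lambda N$ is absorbed, which proves (11). ∎

### A.4 Closing the estimate

Define
$$J^2=\int|\nabla g|^2dp,\qquad\alpha=Ee^{g/2},\qquad h=\sqrt{1-\alpha^2}.$$
The standard comparison with the Hellinger affinity $\alpha$ gives $1-\alpha\le\mathrm{TV}(p,q)\le h$. The Poincaré inequality for $e^{g/2}$ gives $h\le J/2$. By (8), an optimal coupling and (11),
$$2h\le J\le N_1+\lambda W\le C(D+R+\lambda W).\tag{13}$$
Data processing and joint convexity also give the crude bound
$$\mathrm{KL}(p\|q)\le\mathrm{KL}\big(\Gamma\,\|\operatorname{Law}(\lambda Y+\sqrt\lambda Z)\big)\le\frac\lambda2W_2^2(\nu,q).\tag{14}$$

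**Case (a).** By (F1) and (14), $W$ is finite and $W\le\sqrt{2\,\mathrm{KL}(p\|q)}\le J$. Absorbing $\lambda W$ in (13) shows that $W$, $J$, $h$ and $N$ are all at most $C(D+R)$. This proves the three distance bounds.

For the expansion, note that $E\nabla^kP=\lambda^k\Delta_k$ for $k\le K$, and $\nabla^kP=0$ for $k>K$. Iterating the Poincaré inequality and using (5), (9) and (10),
$$\operatorname{sd}(g-P)\le\sum_{k=1}^{n-1}\|E\nabla^k(g-P)\|+N_n\le C(\lambda D+R).$$

**Case (b).** Now $q(\cdot\,|\,\theta)$ is $\lambda$-strongly log-concave, and $C_P(\Gamma)\le2\lambda$. Lemma 3 gives $C_P(p)\le3/\lambda$.

The probability measure $\eta=e^{g/2}q/\alpha$ satisfies $\chi^2(\eta\|p)=\chi^2(\eta\|q)=h^2/\alpha^2$. By (F2) and the triangle inequality,
$$W\le C\lambda^{-1/2}\,h/\alpha .\tag{15}$$
If $\alpha\ge\frac12$, then (13) gives $h\le C(D+R)+C\sqrt\lambda\,h$. So, for small $\lambda$,
$$\alpha\ge\tfrac12\quad\Longrightarrow\quad h\le C_1(D+R).\tag{16}$$

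We remove the condition on $\alpha$ by continuity. If $C_1(D+R)\ge\frac12$, then $h\le1\le2C_1(D+R)$.

Otherwise, keep $q$ and $\nu$ fixed and decrease $\lambda$ to zero. The inequality $C_1(D+R)<\frac12$ persists. By (16), $\alpha$ never equals $\frac12$ along the way, since that would give $h=\sqrt3/2$. Scheffé's lemma, applied to the joint density of $(\theta,y)$ in (2), shows that $\alpha$ is continuous in $\lambda$. By (14) it tends to one as $\lambda\to0$. Hence $\alpha>\frac12$ throughout, and (16) applies.

In both cases we have shown
$$\mathrm{TV}(p,q)\le h\le C(D+R).\tag{17}$$
This proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

We keep the normalization and notation of Appendix A, and constants may now depend on $L$. Assume $D\ge R$, and put $N_0=\operatorname{sd}(g)\le N_1$.

### B.1 An interpolation inequality

Let $\mathcal LF=\operatorname{tr}\nabla^2F-\nabla U\cdot\nabla F$, acting on each coordinate of $F$.

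**Lemma 5.** *Let $F$ be smooth and tensor-valued, with $F,\nabla F,\nabla^2F\in L^2(q)$. Then $\mathcal LF\in L^2(q)$, $E\mathcal LF=0$, and*
$$\|\nabla F\|_2^2\le\operatorname{sd}(F)\,\big(\|\nabla^2F\|_2^2+L\|\nabla F\|_2^2\big)^{1/2}.$$

*Proof.* For compactly supported $F$, the integrated Bochner identity and Assumption 2 give
$$\|\mathcal LF\|_2^2\le\|\nabla^2F\|_2^2+L\|\nabla F\|_2^2 .$$
Integration by parts gives $E\mathcal LF=0$ and $\|\nabla F\|_2^2=-E\langle F-EF,\mathcal LF\rangle$. Cauchy–Schwarz then proves the claim.

In general, take smooth cutoffs $F_r=\chi(\cdot/r)F$. They converge to $F$ in $L^2(q)$ together with two derivatives. By the displayed bound, $\mathcal LF_r$ is Cauchy in $L^2(q)$, and it converges pointwise to $\mathcal LF$. All three statements pass to the limit. ∎

### B.2 Size of the log-density ratio

**Lemma 6.** *Fix $B\ge1$ and suppose that*
$$W\le B\lambda^{-1/2}D .\tag{18}$$
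*For small $\lambda$, with constants that may depend on $B$,*
$$N\le CD,\qquad N_0\ge cD,\qquad\|g-Eg\|_4\le CD,\qquad -Eg\ge cD^2 .$$

*Proof.* The first bound follows from (11).

**Step 1: the variance.** Choose $k\le K$ with $\lambda^k\|\Delta_k\|\ge D/K$. By (10),
$$N_k\ge\|EG_k\|\ge D/K-C\sqrt\lambda\,D\ge D/(2K).$$
For $1\le j\le K$, Lemma 5 applied to $\nabla^{j-1}g$ gives $N_j^2\le CD\,N_{j-1}$. Descending from $j=k$ to $j=1$, we obtain $N_1\ge N_0\ge cD$.

**Step 2: the fourth moment.** For a smooth tensor $F$ with $F,\nabla F\in L^4(q)$, the Poincaré inequality applied to $\|F\|^2$ gives
$$\|F\|_4^4-\|F\|_2^4\le4\|F\|_4^2\,\|\nabla F\|_4^2 .$$
Hence $\|F\|_4^2\le\|F\|_2^2+4\|\nabla F\|_4^2$. Start from (9) and apply this in turn to $G_{n-1},\dots,G_1$ and $g-Eg$. The result is $\|g-Eg\|_4\le C(N+R)\le CD$.

**Step 3: the mean.** For $0<\varepsilon\le1$, the map $\tau(y)=y+\varepsilon\nabla g(y)$ is a diffeomorphism by (8). Changing variables in $\int e^{g-U}=1$ gives
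$$E\exp\big(g\circ\tau-U\circ\tau+U+\log\det\nabla\tau\big)=1 .$$
Use Taylor's formula with (8) and Assumption 2, together with $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$. The exponent is at least
$$g+\varepsilon|\nabla g|^2+\varepsilon\mathcal Lg-\varepsilon^2\Big(\frac{L+1}2|\nabla g|^2+\|\nabla^2g\|^2\Big).$$
Jensen's inequality and $E\mathcal Lg=0$ now give
$$-Eg\ge\varepsilon N_1^2-C\varepsilon^2N^2 .$$
For a small enough constant $\varepsilon$, the right side is at least $cD^2$. ∎

### B.3 The three lower bounds

**Wasserstein distance.** If $W\ge D$, there is nothing to prove. Otherwise (18) holds with $B=1$. We have $\int g\,dp=\mathrm{KL}(p\|q)\ge0$. Taylor's formula along an optimal coupling, with (8) and Lemma 6, gives
$$cD^2\le\int g\,dp-\int g\,dq\le N_1W+\frac\lambda2W^2\le CDW .$$
Hence $W\ge cD$.

**Total variation.** If $\alpha<\min(\frac12,\frac1D)$, both claims follow from $\mathrm{TV}(p,q)\ge1-\alpha$. Suppose instead that $1/\alpha\le\max(2,D)$.

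Then (18) holds with $B$ depending only on $K$. In case (a) this follows from Theorem 1. In case (b), (17) gives $h\le\min(1,CD)$, so $h/\alpha\le CD$ and (15) applies. We may therefore use Lemma 6.

Let $g'$ be an independent copy of $g=g(Y)$. We have $E(g-g')^2\ge cD^2$ and $E(g-g')^4\le CD^4$. By the Paley–Zygmund inequality, $|g-g'|\ge cD$ with probability at least $c$. Since $|e^x-1|\ge\frac12\min(1,|x|)$,
$$\mathrm{TV}(p,q)=\tfrac12E|e^g-1|\ge\tfrac14E\min(1,|g|)\ge\tfrac18E\min(1,|g-g'|)\ge c\min(1,D).$$

Finally, split according to whether $g>Eg/2$ and apply Chebyshev's inequality:
$$1-\mathrm{TV}(p,q)=E\min(1,e^g)\le\frac{4N_0^2}{(Eg)^2}+e^{Eg/2}\le\frac C{D^2}.$$
The left side is at most one, so it is also at most $\sqrt C/D$. This proves Theorem 2. ∎
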